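# On the Optimal Load of Decentralized Coded Caching with Random Linear Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized coded caching, users fill their caches without coordination. We consider $K$ users and $N$ files of $B$ symbols over $\mathbb F_q$. Each user stores $\gamma B$ independent random linear combinations of each file and later requests one file. Ma and Tuninetti found the worst-case load for $K\le3$ and in two extreme memory regimes. Elsewhere their bounds can differ by a factor of order $K$. We prove three results as $B\to\infty$.

First, let $q\to\infty$ before $B\to\infty$, and allow deliveries that are not $\mathbb F_q$-linear. The optimal load then equals that of decentralized uncoded placement once $K-N$ exceeds a constant depending only on $\gamma$. For every $N$, the two loads differ by $O_\gamma((1-\gamma)^K)$.

Second, over every field and for $N\ge K$, the optimal load of $\mathbb F_q$-linear delivery is $(1-\gamma)+K(1-\gamma)^2$ up to absolute constant factors.

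Third, over every field and among all deliveries, we determine the whole tradeoff for four users. For $K\ge4$ and $N\ge K-1$, we determine it whenever $\min(\gamma,1-\gamma)\le1/(K-2)$.

## I. Introduction

Coded caching [1] uses storage at the receivers to turn separate requests into multicast opportunities. The caches are filled before the requests are known, and one broadcast then serves all users. When the server coordinates the caches and the placement is uncoded, the optimal load is known [2], [3].

Coordination is unavailable when users arrive independently. For this setting, [4] lets each user cache a random subset of the library. With the delivery of [2], this is optimal among decentralized uncoded placements, and it is within a factor of about two of any scheme [5]. The schemes of [6], [7] reduce the load by first encoding each file with an MDS code.

Caching random linear combinations is another natural choice, and it has been regarded as inefficient. For $N=K$ and $\gamma=1/2$, [4, Sec. VI-B] argues that the load is at least $K/4$, because the cached subspaces do not overlap. Ma and Tuninetti [8] formalized this placement under the name 1-LinP. They gave an achievable load through a linear program, together with two converse bounds. In the example above, with $K\ge3$, their bounds are $K/(2K-2)$ and $K/4$.

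Random linear side information also appears in linear computation problems. Yao and Jafar [9] use interference alignment over large extension fields to find the generic capacity of symmetric computation broadcast with many users. Sun [10] solves a generic distributed computation problem over large fields, using set alignment and entropy bounds for balanced subspace configurations. In both works all coefficients are generic. Their theorems do not cover 1-LinP, where the caches are block diagonal and the demands are the blocks, but our tools are close to theirs.

### A. Contributions

We consider single-file demands and let $B\to\infty$.

1. **Large fields.** When $q\to\infty$ first, 1-LinP achieves the decentralized uncoded load for all $K,N,\gamma$. A new converse, valid over every field, matches this load for $K\ge N+C(\gamma)$. Otherwise the gap is exponentially small in $K$ for fixed $\gamma$. In the example above, the load lies in $[1-2^{1-K},\,1-2^{-K}]$.
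2. **Linear delivery.** For $N\ge K$ and every field, we find the optimal $\mathbb F_q$-linear load within an absolute constant factor. The linear growth in $K$ predicted in [4] is thus correct for linear delivery.
3. **Exact loads over every field.** We settle $K=4$. For $K\ge4$ and $N\ge K-1$, we enlarge both exact regimes of [8]. For $K=N=4$ and $\gamma=1/2$ the optimum is $7/8<K/4$, even over $\mathbb F_2$.

### B. Paper Outline

Section II gives the model and the known results. Section III states the achievable loads. Section IV states the converse bounds and deduces optimality. Sections V and VI contain the proofs, and Section VII concludes.

### C. Notation Convention

- $[n]=\{1,\dots,n\}$ and $[x]^+=\max(x,0)$. Entropies are in base $q$.
- We fix $0<\gamma<1$ and put $\mu=1-\gamma$, $r=\min(N,K)$, $a=\lfloor\gamma B\rfloor$ and $b=B-a$.
- An event holds *a.a.s.* if its probability tends to one as $B\to\infty$, uniformly in $q$.

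## II. Problem Formulation

The files $F_1,\dots,F_N$ are independent and uniform on $\mathbb F_q^B$.

- *Placement Phase:* User $k$ stores $Z_k=(Z_{k,n}:n\in[N])$, where $Z_{k,n}=\mathbf E_{k,n}^TF_n$. The matrices $\mathbf E_{k,n}\in\mathbb F_q^{B\times a}$ are independent and uniform. We write $\mathcal E_{k,n}$ for their column spans.
- *Delivery Phase:* User $k$ requests $F_{d_k}$. The server broadcasts a function $X$ of the files, consisting of at most $RB$ symbols. The code may depend on the demands and on all the matrices.
- *Decoding:* User $k$ recovers $F_{d_k}$ from $(X,Z_k)$ without error. Our lower bounds also allow an error probability that vanishes with $B$.
- *Performance:* Let $R^\star$ be the least worst-case load for the given matrices, and define
$$\Delta_q=\limsup_{B\to\infty}\mathbb E R^\star,\qquad \Delta_\infty=\limsup_{B\to\infty}\ \limsup_{q\to\infty}\mathbb E R^\star ,$$
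where $q$ runs over all prime powers.

The load $\Delta_q$ uses the limit of [8], and $\Delta_\infty$ uses a large-field limit as in [9], [10]. A statement about $\Delta$ without a subscript holds for every $\Delta_q$ and for $\Delta_\infty$. We write $\Delta^{\rm lin}$ when $X$ must be $\mathbb F_q$-linear in the files, so that $\Delta\le\Delta^{\rm lin}$.

**Remark 1.** The model of [8] also admits demands for linear combinations of files, and our lower bounds remain valid there. The achievable loads of [8] should be read for single-file demands. Indeed, a lone user who wants $F_1+F_2$ knows only its projections along $\mathcal E_{1,1}\cap\mathcal E_{1,2}$. That user needs load $\min(1,2\mu)>\mu$.

### A. Known Load with Uncoded Placement

Put
$$U_j=\sum_{i=1}^j\mu^i=\frac{1-\gamma}{\gamma}\bigl(1-(1-\gamma)^j\bigr),$$
with $U_j=0$ for $j\le0$. The optimal load with decentralized uncoded placement is $U_r$ [2].

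### B. Known Load with 1-LinP Placement

For $N,K\ge2$, [8, Table I] gives
$$\Delta=\begin{cases}r-\gamma r(r+1)/2,&\gamma\le\frac1K,\\[2pt] \max\bigl\{2-\gamma\frac{2K-1}{K-1},\ \mu\bigr\},&\gamma\ge\frac{K-2}{K-1}.\end{cases}\tag{1}$$
It also closes the remaining interval for $K=3$.

## III. Achievability with 1-LinP Placement

### A. Preliminary Results

We use the following standard counting facts.

**Lemma 1.**

1. A fixed $j$-dimensional subspace lies in the column span of a uniform $B\times a$ matrix with probability at most $q^{-jb}$. The same holds for a uniform $a$-dimensional subspace.
2. The space $\mathbb F_q^n$ has at most $4q^{j(n-j)}$ subspaces of dimension $j$. At most $q^{j(m+n)}$ matrices of size $m\times n$ have rank at most $j$.
3. For $m\le n$, a uniform $m\times n$ matrix has rank below $m-j$ with probability at most $q^{m-n-j}$.

An *arrangement* is a vector space with a list of subspaces. Its dual is the dual space with the list of annihilators. Let $\mathsf P$ be the space $\mathbb F_q^{s+1}/\langle(1,\dots,1)\rangle$ with its $s+1$ coordinate lines, and let $\mathsf P^*$ be its dual.

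**Lemma 2.** Suppose that $s+1$ subspaces $\mathcal E_k$ of dimension $c$ span a space of dimension $n$, and that any $s$ of them are independent. Then the arrangement is the direct sum of $(s+1)c-n$ copies of $\mathsf P$ and, for each $k$, of $n-sc$ lines lying only in the $k$th subspace.

The dual arrangement decomposes in the same way into copies of $\mathsf P^*$ and lines lying in all subspaces but the $k$th.

*Proof.* The relations $\sum_ke_k=0$ with $e_k\in\mathcal E_k$ form a space of dimension $\beta=(s+1)c-n$. This space projects injectively into each $\mathcal E_k$. Choose a complement of its image, which has dimension $c-\beta=n-sc$.

A basis of the relations, together with bases of these complements, defines a map from the stated direct sum. It takes the $k$th subspace onto $\mathcal E_k$, so it is surjective. It is bijective because $s\beta+(s+1)(n-sc)=n$. ∎

### B. Example for $K=N=4$

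Let $\gamma=1/2$ and $d_k=k$. From each file $n$ we select four independent coded symbols, $G_n$ and $C_{n,j}$ for $j\ne n$. The server sends seven symbols:
$$X_{ij}=C_{i,j}+C_{j,i}\quad(i<j),\qquad X_0=G_1+G_2+G_3+G_4 .$$
User $k$ uses the three messages $X_{kj}$ and the $k$th entry of the list
$$X_0,\qquad X_0+X_{34},\qquad X_0+X_{14}+X_{24},\qquad X_0+X_{12}+X_{13}+X_{23}.$$
To cancel file 4, users 1, 2 and 3 must know, respectively,
$$\langle C_{4,1},\,G_4\rangle,\qquad\langle C_{4,2},\,G_4+C_{4,3}\rangle,\qquad\langle C_{4,3},\,G_4+C_{4,1}+C_{4,2}\rangle .$$
These planes are pairwise complementary, so no overlap between caches is needed. The other files behave in the same way.

Section V-B shows that about $B/8$ such quadruples can be selected from each file. Every user then obtains $B/2$ new symbols, at load $7/8$.

### C. Achievable Loads

**Theorem 1 (Large fields).** For all $K$, $N$ and $\gamma$, we have $\Delta_\infty\le U_r$.

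**Theorem 2 (Every field).** Let $K\ge4$ and $s=K-2$.

(a) For $\frac1K\le\gamma\le\frac1s$,
$$\Delta^{\rm lin}\le R_1:=\max\Bigl\{\Bigl(\frac K2-\frac1{2s}\Bigr)\mu,\ \ \frac{K\mu-[(s+1)\gamma-1]^+}{2}\Bigr\}.$$

(b) For $1-\frac1s\le\gamma\le1-\frac1{s+1}$,
$$\Delta^{\rm lin}\le R_2:=\max\Bigl\{\frac{K\mu}{K-1},\ \ \Bigl(1+\frac1s+\frac1{s^2}\Bigr)\mu-\frac{(2s+1)(1-s\mu)}{s^2}\Bigr\}.$$

(c) For $K=4$, $N=2$ and $\frac14\le\gamma\le\frac23$,
$$\Delta^{\rm lin}\le R_3:=2\mu-\min_{\sigma\in\{1/3,\,1/2,\,2/3\}}\bigl(\sigma\mu+[\gamma-\sigma]^+\bigr).$$

Both theorems are proved in Section V.

## IV. Converse with 1-LinP Placement

For an integer $m\ge1$, define
$$\mathcal B_m=\{1/j,\ 1-1/j:\ j\in[m]\}\ \cup\ \{\sigma\in[0,1]:m\sigma(1-\sigma)\ge1\}.$$

**Theorem 3 (Arbitrary delivery).**

(a) Fix $\rho\le N$, demands $d_k\in[\rho]$ and weights $w_k\ge0$. Put $W_n=\sum_{k:d_k\le n}w_k$, and assume $W_1\le1$. Suppose that for each $n<\rho$ there are $m_n$ and $\sigma_n\in\mathcal B_{m_n}$ such that
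$$w_k\le W_n/m_n\ \text{ whenever }d_k\le n,\qquad W_{n+1}\le1+(1-\sigma_n)W_n .$$
Then
$$\Delta\ge\mu W_\rho-\sum_{n<\rho}W_n[\gamma-\sigma_n]^+ .$$

(b) If $\gamma\in\mathcal B_m$, then $\Delta\ge U_{r-m+1}$.

**Theorem 4 (Linear delivery).** For all $K$, $N$ and $\gamma$,
$$\max\{\mu,\ r\mu^2/900\}\le\Delta^{\rm lin}\le\mu+2K\mu^2 .$$

Both theorems are proved in Section VI. Comparing Theorem 3 with Section III gives our optimality results.

**Theorem 5 (Optimality).**

(i) Let $m\le\lceil1/(\gamma\mu)\rceil$ be the least integer with $\gamma\in\mathcal B_m$, and put
$$C(\gamma)=\sum_{n=1}^m\bigl(\lceil m/n\rceil-1\bigr)\le m(1+\ln m).$$
If $K\ge N+C(\gamma)$, then
$$\Delta_\infty=\frac{1-\gamma}\gamma\bigl(1-(1-\gamma)^N\bigr).$$
For all $K$ and $N$, we have $0\le U_r-\Delta_\infty\le\mu^{r-m+2}/\gamma$. Hence $U_r-\Delta_\infty=O_\gamma(\mu^K)$, uniformly in $N$.

(ii) Over every field, and in the ranges of Theorem 2, we have $\Delta=R_1$ if $N\ge K-1$, $\Delta=R_2$ if $N\ge3$, and $\Delta=R_3$ if $(K,N)=(4,2)$.

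Together with (1), part (ii) gives Table I.

**Table I.** The optimal load for $K=4$ over every field. The load is linear between adjacent columns.

| $\gamma$ | 0 | 1/4 | 1/3 | 3/7 | 1/2 | 4/7 | 2/3 | 3/4 | 1 |
|---|---|---|---|---|---|---|---|---|---|
| $N\ge3$ | $r$ | 3/2 | 4/3 | 1 | 7/8 | 4/7 | 4/9 | 1/4 | 0 |
| $N=2$ | 2 | 5/4 | 10/9 | 6/7 | 3/4 | 4/7 | 4/9 | 1/4 | 0 |

*Proof of Theorem 5.* In each case we choose the parameters in Theorem 3(a).

*a) Case $K\ge N+C(\gamma)$.* For $n\in[N]$, let $\lceil m/n\rceil$ users request file $n$ and share the weight $\mu^{n-1}$ equally. All other users get weight zero. Then $W_n=\sum_{i=0}^{n-1}\mu^i$ and $W_{n+1}=1+\mu W_n$.

A user who requests file $i\le n$ has weight at most $i\mu^{i-1}/m\le W_i/m\le W_n/m$. Taking $m_n=m$ and $\sigma_n=\gamma$ gives $\Delta\ge U_N$, which matches Theorem 1.

The general estimate in (i) follows from Theorems 1 and 3(b). The last claim of (i) follows because $K<N+C(\gamma)$ implies $r\ge K-C(\gamma)$.

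*b) Case $R_1$.* Users 1 and 2 request file 1, and user $k\ge3$ requests file $k-1$. Take $m_n=n+1$. Take $\sigma_n=1/(n+1)$ for $n<s$, and $\sigma_s\in\{1/s,\,1/(s+1)\}$. Put $w_k=1/2$ for $k<K$, and $w_K=1-\sigma_s(s+1)/2$. The two choices of $\sigma_s$ give the two terms of $R_1$.

*c) Case $R_2$.* For the first term, $s+1$ users of weight $1/(s+1)$ request file 1, and one user of the same weight requests file 2. Take $m_1=s+1$ and $\sigma_1=1-1/(s+1)$.

For the second term, $s$ users of weight $1/s$ request file 1. The other two users request files 2 and 3, with weights $1/s$ and $1/s^2$. Take $m_1=m_2=s$ and $\sigma_1=\sigma_2=1-1/s$.

*d) Case $R_3$.* Three users of weight $1/3$ request file 1, and one user of weight $1-\sigma$ requests file 2. Take $m_1=3$ and $\sigma_1=\sigma$. ∎

**Numerical example.** For $\gamma=1/2$ we have $m=2$ and $C(\gamma)=1$. Thus $\Delta_\infty=1-2^{-N}$ for all $K>N$. For $K=N=10$, the bounds of [8] are $5/9$ and $5/2$, while Theorems 1 and 3(b) give
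$$511/512\le\Delta_\infty\le1023/1024 .$$
The lower bound holds over every field. No converse valid for all placements could give it, since the centralized scheme of [1] has load $5/6$ here.

## V. Proof of Achievability in Theorems 1 and 2

### A. Proof of Theorem 1

We first represent the files by polynomials, so that each user caches the same formal function of every file. We then align the interference on the coefficients. Monomial precoding comes from [11] and small coefficient alphabets from [12]. Their use over arbitrary finite fields, with a covering by translates, appears in [10].

Fix $B$ with $a,b\ge1$, a multiple $L$ of $B$, and $0<\epsilon<1$. In this subsection, asymptotic notation refers to $q\to\infty$.

*Polynomial representation.* Write a vector of length $B$ as $(u,v)$, with parts of lengths $a$ and $b$. With probability $1-o(1)$, the left $a\times a$ block of every $\mathbf E_{k,n}^T$ is invertible. For $F_n=(u,v)$, the cache $Z_{k,n}$ is then equivalent to $u+\mathbf T_{k,n}v$, where the $\mathbf T_{k,n}\in\mathbb F_q^{a\times b}$ are independent and uniform.

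Introduce an indeterminate $z$ and matrices of indeterminates
$$\boldsymbol\Xi_k=(\xi_{k,i,j})_{0\le i<a,\ 0\le j<b},\qquad k\in[K].$$
Put $\nu=Kab$. Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ of degree less than $a$ in $z$ and less than $L$ in each $\xi_{k,i,j}$. Define $\mathcal P^+$ in the same way, with $L+1$ in place of $L$. For $f=(u,v)\in\mathcal P^B$, set
$$\Phi_kf=u+\boldsymbol\Xi_kv\in(\mathcal P^+)^a .$$
The same formula defines $\Phi_k$ on all polynomial vectors.

Let $Q=q^{(1-\epsilon)/(a(L+1)^\nu)}$. Let $p$ be the characteristic, let $\beta_1,\beta_2,\dots$ be an $\mathbb F_p$-basis of $\mathbb F_q$, and choose $e$ with $p^e\le Q<p^{e+1}$. Define
$$\mathcal A=\operatorname{span}_{\mathbb F_p}(\beta_1,\dots,\beta_e)+\{0,1,\dots,\lfloor Q/p^e\rfloor-1\}\,\beta_{e+1}.$$
Then $0\in\mathcal A$ and $Q/2\le|\mathcal A|\le Q$. The $h$-fold sumset $h\mathcal A$ satisfies $|h\mathcal A-h\mathcal A|\le2hQ$.

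Let $\mathrm{ev}_n$ be evaluation at $\boldsymbol\Xi_k=\mathbf T_{k,n}$ for all $k$, and at an independent uniform value of $z$ that is fixed as part of the code. Only $O(q^{1-\epsilon})$ polynomials in $\mathcal P^+$ have all their coefficients in $B\mathcal A-B\mathcal A$. By the Schwartz–Zippel lemma, each nonzero one vanishes under $\mathrm{ev}_n$ with probability $O(1/q)$. So with probability $1-o(1)$,
$$\text{every }\mathrm{ev}_n\text{ is injective on the polynomials in }\mathcal P^+\text{ with coefficients in }B\mathcal A.\tag{2}$$
If (2) or the invertibility above fails, the server sends the requested files in full.

Let $\mathcal C_n\subseteq\mathbb F_q^B$ be the image under $\mathrm{ev}_n$ of the vectors in $\mathcal P^B$ with coefficients in $\mathcal A$. By (2),
$$|\mathcal C_n|=q^{\theta B+o(1)},\qquad\theta=(1-\epsilon)\bigl(L/(L+1)\bigr)^\nu .$$
Taking more than $(q^B/|\mathcal C_n|)B\ln q$ random translates of $\mathcal C_n$ leaves fewer than one point uncovered on average. Hence $q^{(1-\theta)B+o(1)}$ translates cover $\mathbb F_q^B$.

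Relabel the requested files as $1,\dots,\rho$, where $\rho\le r$. The server writes $F_n=c_n+\mathrm{ev}_n(f_n)$, where $f_n$ has coefficients in $\mathcal A$, and sends the index of the translate $c_n$. Every user $k$ can then compute $\mathrm{ev}_n(\Phi_kf_n)$ from its cache. The coefficients of $\Phi_kf_n$ lie in $(b+1)\mathcal A\subseteq B\mathcal A$. By (2), user $k$ therefore knows $\Phi_kf_n$ for all $n\in[\rho]$.

*A grading.* Give $\xi_{k,i,j}$ the weight $a+j-i$. The *$n$-label* of a monomial is the total weight, modulo $B$, of its factors $\xi_{k,i,j}$ with $d_k=n$. The monomial is *$n$-low* if this label lies in $\{0,\dots,a-1\}$, and *$n$-high* otherwise.

**Lemma 3.** If $d_k=n$, then $\Phi_k$ is injective on the polynomial vectors that contain only $n$-low monomials.

*Proof.* Put $y=\xi_{k,a-1,0}$, which has weight one. Let $\Lambda$ be the integral domain spanned by the Laurent monomials of $n$-label zero. The Laurent polynomials form a free $\Lambda$-module with basis $1,y,\dots,y^{B-1}$. Write $\xi_{k,i,j}=c_{ij}y^{a+j-i}$ with $c_{ij}\in\Lambda$. Then $c_{a-1,0}=1$, and the other $c_{ij}$ are algebraically independent.

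Suppose that $(u,v)$ is $n$-low and $u+\boldsymbol\Xi_kv=0$. Write $v_j=\sum_{t=0}^{a-1}v_{jt}y^t$ with $v_{jt}\in\Lambda$. The exponents $a+j-i+t$ lie between $1$ and $B+a-2$, so those that reach $B$ reduce to low labels. The coefficient of $y^{a+h}$ in row $i$ therefore gives
$$\sum_{(j,t):\ t+j-i=h}c_{ij}v_{jt}=0,\qquad0\le i<a,\quad0\le h<b.$$
This is a square system of order $ab$.

Regard all the $c_{ij}$ as indeterminates for the moment. Matching row $(i,h)$ to column $(j,t)=(h,i)$ contributes $\pm\prod_{i,j}c_{ij}$ to the determinant. Consider any matching that gives this monomial. For each fixed $i$, the map $h\mapsto j$ is a permutation, so the $b$ values $t=h-j+i$ have average $i$. For $i=0$ they must all be zero, which uses up the columns with $t=0$. By induction on $i$, we get $t=i$ throughout. The matching is thus unique.

The determinant is a nonzero homogeneous polynomial, so it stays nonzero when $c_{a-1,0}=1$. Hence $v=0$, and then $u=0$. ∎

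*Delivery Phase.* Consider the monomials in the variables $\{\xi_{k,i,j}:d_k=n\}$ with all exponents below $L$. Exactly a fraction $a/B$ of them are $n$-low, because $B$ divides $L$ and one variable has weight one. So among these monomials $M$ there is a bijection
$$\{z^iM:\ 0\le i<a,\ M\text{ is }n\text{-high}\}\longrightarrow\{z^iM:\ 0\le i<b,\ M\text{ is }n\text{-low}\}.$$
Let $g_n$ be the linear map that applies this bijection, sends $n$-low monomials to zero, and treats all other variables as scalars. It acts on vectors entry by entry. By construction,
$$\Phi_kg_n=g_n\Phi_k\qquad\text{whenever }d_k\ne n.\tag{3}$$
The server sends the coefficients of
$$\widetilde X=\sum_{n=1}^\rho g_nf_n .$$

*Decoding.* Let $d_k=n$. By (3), user $k$ can compute
$$\Phi_kg_nf_n=\Phi_k\widetilde X-\sum_{n'\ne n}g_{n'}\Phi_kf_{n'} .$$
Lemma 3 yields $g_nf_n$, and hence the $n$-high part of $f_n$. The user removes the contribution of that part from $\Phi_kf_n$. A second use of Lemma 3 yields the $n$-low part. This determines $f_n$, and so $F_n$.

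*Performance.* Every monomial of $\widetilde X$ is $n$-low for some $n$. So at most $BbL^\nu(1-(b/B)^\rho)$ coefficients are sent, each from the set $\rho\mathcal A$. Adding the translate indices and rounding up to whole symbols gives
$$\limsup_{q\to\infty}\mathbb ER^\star\le\theta\,\frac ba\Bigl(1-\bigl(\tfrac bB\bigr)^r\Bigr)+r(1-\theta)+\frac1B .$$
Let $L\to\infty$ and $\epsilon\to0$, and then let $B\to\infty$. ∎

### B. Proof of Theorem 2

Users can ignore cached symbols, and the server can broadcast additional ones. Hence $\Delta^{\rm lin}$ is $KN$-Lipschitz in $\gamma$, and we may exclude finitely many values of $\gamma$. We ignore rounding, which costs $O(1)$ symbols.

A *pattern of size $(h,\ell)$* consists of:

- an $\ell$-dimensional space $\mathcal X$;
- subspaces $\mathcal Y_1,\dots,\mathcal Y_K$ of dimension $h$;
- linear maps $p_j:\mathcal X\to\mathcal Q_j$ that restrict to bijections $\mathcal Y_j\to\mathcal Q_j$.

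Its *type at $j$* is the arrangement $(\mathcal Q_j;\ p_j(\mathcal Y_k),\,k\ne j)$. Direct sums of patterns are patterns. An *embedding* of arrangements is an injective linear map that takes each subspace into the corresponding one.

**Lemma 4.** Suppose that a pattern has $h=\mu B-o(B)$. Suppose also that a.a.s., for every $j$, its type at $j$ embeds in $(\mathbb F_q^B;\ \mathcal E_{k,d_j},\,k\ne j)$. Then a.a.s. a linear delivery of $\ell+o(B)$ symbols serves the demands, whether or not they are distinct.

*Proof.* Choose each embedding $\iota_j$ as a function of $(\mathcal E_{k,d_j})_{k\ne j}$ only. For $x$ in a basis of $\mathcal X$, send
$$\sum_j(\iota_jp_jx)^TF_{d_j}.$$
If $x\in\mathcal Y_k$, user $k$ knows all terms with $j\ne k$. It thus learns the projections of $F_{d_k}$ along $\iota_k(\mathcal Q_k)$. This $h$-dimensional subspace is statistically independent of $\mathbf E_{k,d_k}$. By Lemma 1, the user a.a.s. lacks only $o(B)$ symbols, which are sent directly. ∎

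We use three kinds of patterns.

*Pattern $\mathsf M_t$.* This is the delivery of [1]. The space $\mathcal X$ has a basis indexed by the $(t+1)$-subsets of $[K]$. The subsets containing $k$ span $\mathcal Y_k$, and $p_j$ is the coordinate projection onto $\mathcal Y_j$. The type at $j$ has one line for each $t$-subset of the other users, lying in exactly their subspaces. Here $\ell/h=K/(t+1)$.

*Pattern $\mathsf A$.* For each unordered pair $\{i,j\}$, take a space $\mathcal X_{ij}$ of dimension $s-1$. Choose in it $s$ affinely independent points $\alpha_{k,ij}$, indexed by $k\notin\{i,j\}$. Put
$$\mathcal X=\langle x_0\rangle\oplus\bigoplus_{\{i,j\}}\mathcal X_{ij},\qquad\mathcal Y_k=\Bigl\langle x_0+\sum_{\{i,j\}\not\ni k}\alpha_{k,ij}\Bigr\rangle\oplus\bigoplus_{j\ne k}\mathcal X_{kj}.$$
Let $p_j$ be the projection onto $\mathcal Q_j=\langle x_0\rangle\oplus\bigoplus_{i\ne j}\mathcal X_{ij}$. Then $h=s^2$ and $\ell=1+\binom K2(s-1)$, so $\ell/h=K/2-1/(2s)$.

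Each $p_j(\mathcal Y_k)$ with $k\ne j$ has dimension $s$. Fix $i\ne j$, and consider the sum of these subspaces over $k\notin\{i,j\}$. It contains all the corresponding $\mathcal X_{kj}$. Modulo these, it contains the vectors $x_0+\alpha_{k,ij}$, which span $\langle x_0\rangle\oplus\mathcal X_{ij}$. So any $s$ of the subspaces span $\mathcal Q_j$. By Lemma 2, the type is $s$ copies of $\mathsf P$. The example of Section III-B is the case $s=2$.

*Pattern $\mathsf A'$.* Work over an extension $\mathbb F$ of $\mathbb F_q$ of degree $e\le K$, with $|\mathbb F|\ge K$. Choose Vandermonde vectors $v_1,\dots,v_K\in\mathbb F^s$, so that any $s$ of them form a basis.

An element of $\mathcal X$ is an alternating bilinear form $\omega$ on $\mathbb F^s$, together with a scalar $x_{ij}$ for each unordered pair of users. Define $\mathcal Y_k$ by the equations
$$x_{kj}=\omega(v_k,v_j)\quad(j>k),\qquad x_{kj}=0\quad(j<k).$$
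Let $p_j$ delete the coordinates $x_{ij}$, $i\ne j$. Over $\mathbb F$, we have $\ell=\binom s2+\binom K2=s^2+s+1$ and $h=s^2$.

Each $p_j(\mathcal Y_k)$ with $k\ne j$ has codimension $s$. Fix $i\ne j$, and take an element that lies in all of them with $k\notin\{i,j\}$. Then $\omega(v_k,v_{k'})=0$ for all $k,k'\notin\{i,j\}$, so $\omega=0$. All the remaining coordinates then vanish too. Thus any $s$ of the subspaces meet in zero. Applying Lemma 2 over $\mathbb F_q$ to the annihilators shows that the type is $es$ copies of $\mathsf P^*$.

*a) Proof of (a).* If $\gamma<1/(s+1)$, the $s+1$ cached subspaces in Lemma 4 are a.a.s. independent and of dimension $a$. Since $(s+1)\gamma\ge\mu$, copies of $\mathsf M_1$ suffice.

If $1/(s+1)<\gamma<1/s$, these subspaces a.a.s. satisfy the hypotheses of Lemma 2. The copies of $\mathsf P$ fill a fraction $s((s+1)\gamma-1)$ of the space, and copies of the type of $\mathsf M_1$ fill the rest.

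In both cases, put $\delta=\min\{\mu,\ s[(s+1)\gamma-1]^+\}$. Deliver $\delta B$ symbols per user with $\mathsf A$ and $(\mu-\delta)B$ with $\mathsf M_1$. The load is $K\mu/2-\delta/(2s)=R_1$.

*b) Proof of (b).* For $1/(s+1)<\mu<1/s$, the annihilators of the cached subspaces a.a.s. satisfy the hypotheses of Lemma 2. Copies of the type of $\mathsf M_s$ fill a fraction $(s+1)(1-s\mu)$ of the space, and copies of $\mathsf P^*$ fill the rest.

Put $\delta=\min\{\mu,\ (s+1)(1-s\mu)\}$. Deliver $\delta B$ symbols per user with $\mathsf M_s$ and the rest with $\mathsf A'$. The load is
$$\frac K{K-1}\,\delta+\Bigl(1+\frac1s+\frac1{s^2}\Bigr)(\mu-\delta)=R_2 .$$

*c) Proof of (c).* Write $R_3=2\mu-y$, and note that $y\le\min(\gamma,\mu)$. Dimensions below are given up to $o(B)$, and any missing $o(B)$ symbols are sent directly. If all demands agree, $\mu B$ random combinations suffice. Up to symmetry, two demands remain.

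*Demand $(1,2,2,2)$.* Take $\mathcal S=\iota_1(\mathcal Q_1)$ from (a) or (b), with $s=2$. In the types of $\mathsf M_1,\mathsf A,\mathsf A',\mathsf M_2$, each subspace has relative dimension $\frac13,\frac12,\frac12,\frac23$, respectively. Substituting the values of $\delta$ gives $\dim(\mathcal S\cap\mathcal E_{k,1})\ge yB$ for $k=2,3,4$.

Choose a uniform linear map $\phi:\mathcal S\to\mathcal E_{1,2}$. Send $x^TF_1+\phi(x)^TF_2$ for $x$ in a basis of $\mathcal S$, and also $(\mu-y)B$ random combinations of $F_2$. User 1 cancels $F_2$ and decodes as in Lemma 4. Each other user $k$ extracts $yB$ independent combinations of $F_2$ from the first part. They do not depend on $\mathbf E_{k,2}$, so the cache and the second part complete the file.

*Demand $(1,1,2,2)$.* Put $c=[2\gamma-1]^+$ and $d=\min\{\gamma-c,\ (\mu-c)/2\}$. Choose independent coded blocks $A_0,A_3,A_4$ of $F_1$, of sizes $cB,dB,dB$, such that user $k\in\{3,4\}$ knows $A_0$ and $A_k$. Choose blocks $A'_0,A'_1,A'_2$ of $F_2$ in the same way for users 1 and 2.

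Send $A_0+A'_0$ and three of the four sums $A_k+A'_j$, which determine the fourth. Also send $(\mu-c-2d)B$ random combinations of each file. The load is $2\mu-c-d$, and $c+d=\min\{\gamma,\ (\mu+c)/2\}\ge y$. ∎

## VI. Proof of Converse in Theorems 3 and 4

### A. Two Lemmas

The first lemma is an entropic Brascamp–Lieb inequality. See [13] for finite abelian groups and [14] for a use in coding theory. We include a proof by the doubling method, as used in [15].

**Lemma 5.** Let $F$ be uniform on $\mathbb F_q^B$, and let $Z_k=\mathbf E_k^TF$ for fixed matrices with column spans $\mathcal E_k$. For every finite random variable $Y$, all $w_k\ge0$ and all $\sigma\ge0$,
$$\sum_kw_kI(Y;Z_k)-\sigma I(Y;F)\le\max_{\mathcal S}\Bigl\{\sum_kw_k\dim(\mathcal S\cap\mathcal E_k)-\sigma\dim\mathcal S\Bigr\},$$
where $\mathcal S$ ranges over the subspaces of $\mathbb F_q^B$.

*Proof.* For a random vector $V$, put $\Psi(V)=\sigma H(V)-\sum_kw_kH(\mathbf E_k^TV)$. The left side of the lemma is the average of $\Psi(F\mid Y=y)-\Psi(F)$ over $y$. If $V$ is uniform on a coset of $\mathcal S^\perp$, then $\Psi(V)-\Psi(F)$ is the expression in braces. So it suffices to show that some such $V$ maximizes $\Psi$.

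By compactness, we can choose a maximizer $V$ of largest entropy. Let $V'$ be an independent copy multiplied by some $\lambda\in\mathbb F_q\setminus\{0\}$, and put $S=V+V'$. Then
$$H(V)+H(V')=H(S)+H(V\mid S),$$
$$H(\mathbf E_k^TV)+H(\mathbf E_k^TV')\ge H(\mathbf E_k^TS)+H(\mathbf E_k^TV\mid S).$$
Hence $2\max\Psi\le\Psi(S)+\mathbb E_s\Psi(V\mid S=s)$, and $S$ is also a maximizer.

It follows that $H(S)=H(V)$, so $S$ is independent of $V'$. The law of $V$ is therefore invariant under translation by $\lambda(v-v')$, for all $v,v'$ in its support and all $\lambda$. Thus $V$ is uniform on a coset of a subspace. ∎

The next lemma says that the elements of $\mathcal B_m$ are balanced fractions in the sense of [10, Lemma 4]. That result takes $q\to\infty$, whereas we need a version that is uniform in $q$.

**Lemma 6.** Let $\sigma\in\mathcal B_m$, and let $\mathcal E_1,\dots,\mathcal E_m$ be the column spans of independent uniform $B\times a$ matrices. Then a.a.s. all subspaces $\mathcal S$ simultaneously satisfy
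$$\frac1m\sum_{k=1}^m\dim(\mathcal S\cap\mathcal E_k)\le\sigma\dim\mathcal S+[\gamma-\sigma]^+B+o(B).$$

*Proof.* Adding or deleting columns reduces the claim to $\gamma=\sigma$. We may also enlarge each $\mathcal E_k$ to a uniform subspace of dimension exactly $a$. For $\sigma\in\{1/j,\,1-1/j\}$, averaging over $j$-subsets reduces the claim to $m=j$.

If $\sigma=1/m$, the sum map gives
$$\sum_k\dim(\mathcal S\cap\mathcal E_k)\le\dim\mathcal S+\Bigl(ma-\dim\sum_k\mathcal E_k\Bigr).$$
The term in parentheses is a.a.s. $o(B)$, by Lemma 1.

If $\sigma=1-1/m$, then $\bigcap_k\mathcal E_k$ has at most $q^{B-mb}\le1$ nonzero vectors on average. Its dimension is therefore a.a.s. $o(B)$. It contains the kernel of the map $\mathcal S\to\bigoplus_k\mathcal S/(\mathcal S\cap\mathcal E_k)$, and comparing dimensions gives the claim.

Finally, let $m\sigma(1-\sigma)\ge1$, and fix $\mathcal S$ of dimension $x$. By Lemma 1,
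$$\Pr\{\dim(\mathcal S\cap\mathcal E_k)\ge j\}\le4q^{-h(j)},\qquad h(j)=j\bigl(j+(1-\sigma)B-x\bigr).$$
Suppose that $j_1,\dots,j_m$ have average $\sigma x+\delta$ with $\delta\ge\sqrt B$. Convexity of $h$ gives
$$\sum_kh(j_k)\ge m(\sigma x+\delta)\bigl((1-\sigma)(B-x)+\delta\bigr)\ge x(B-x)+mB .$$
A union bound over $x$, $\mathcal S$ and $(j_k)$ bounds the failure probability by $(4(B+1))^{m+1}q^{-mB}$. ∎

### B. Proof of Theorem 3

Fix matrices for which the finitely many instances of Lemma 6 used below all hold. This happens a.a.s. Let $F_{<n}$ consist of $F_1,\dots,F_{n-1}$ and all files with index above $\rho$. Define
$$x_n=\tfrac1BI(X;F_n\mid F_{<n}),\qquad y_{k,n}=\tfrac1BI(X;Z_{k,n}\mid F_{<n}).$$
By the chain rule, $\sum_{n\le\rho}x_n\le R$. If $d_k=n$, decodability gives
$$\mu B-o(B)\le I(X;F_n\mid Z_k,F_{<n})\le I(X;F_n,Z_{k,n+1},\dots,Z_{k,\rho}\mid F_{<n}).$$
Expand the right side by the chain rule. Since $Z_{k,i}$ is independent of $F_{<i}$, enlarging the conditioning in its term to $F_{<i}$ cannot decrease that term. Hence
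$$\mu-o(1)\le x_{d_k}+\sum_{i=d_k+1}^{\rho}y_{k,i}.\tag{4}$$

Now apply Lemmas 5 and 6 with $Y=(X,F_{<n})$. For every set $\mathcal M$ of $m$ users and every $\sigma\in\mathcal B_m$,
$$\frac1m\sum_{k\in\mathcal M}y_{k,n}\le\sigma x_n+[\gamma-\sigma]^++o(1).\tag{5}$$

*Part (a).* A probability vector with entries at most $1/m$ is a convex combination of uniform distributions on $m$-sets. So (5) implies
$$\sum_{k:d_k\le n}w_ky_{k,n+1}\le W_n\bigl(\sigma_nx_{n+1}+[\gamma-\sigma_n]^+\bigr)+o(1).$$
Multiply (4) by $w_k$ and sum over $k$. With $W_0=\sigma_0=0$, we obtain
$$\mu W_\rho-o(1)\le\sum_{n=1}^\rho\bigl(W_n-(1-\sigma_{n-1})W_{n-1}\bigr)x_n+\sum_{n<\rho}W_n[\gamma-\sigma_n]^+ .$$
The coefficient of each $x_n$ is at most one, which proves (a).

*Part (b).* We may assume $r\ge m$. Let $r$ users request distinct files, and take $\rho=r$. As in [2], [3], average over all orderings of these users together with their files. Let $\bar x_n$ and $\bar y_{k,n}$ be the averages, where $k$ and $n$ now denote positions.

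Condition on the set of the first $n-1$ users and on the $n$th user. The user in a position $k<n$ is then uniform on that set. So (5) gives $\bar y_{k,n}\le\gamma\bar x_n+o(1)$ for $n>m$. By (4),
$$\mu-o(1)\le\bar x_k+\gamma\sum_{n>k}\bar x_n,\qquad m\le k\le r.$$
Multiply by $\mu^{k-m}$ and sum over $k$. For $n\ge m$, the coefficient of $\bar x_n$ is $\mu^{n-m}+\gamma\sum_{k=m}^{n-1}\mu^{k-m}=1$. Hence $R\ge U_{r-m+1}-o(1)$. ∎

### C. Proof of Theorem 4

For the upper bound, split the users into groups of size at most $g=\lfloor1/\mu\rfloor\ge1/(2\mu)$. Any $g-1$ cached subspaces of a file a.a.s. share at least $\mu B-o(B)$ dimensions. So Lemma 4 serves a group of size $g'\le g$ at load $\mu$, using $\mathsf M_{g'-1}$. The total is at most $\mu\lceil K/g\rceil\le\mu+2K\mu^2$.

The lower bound $\mu$ is Theorem 3(a) with $\rho=1$. For the other lower bound we adapt to subspaces the sparse-basis counting that Golovnev, Regev and Weinstein [16] introduced for the minrank of random graphs.

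Let $d_k=k$ for $k\in[r]$, and set all other files to zero. Write $\mathcal V=\bigoplus_{n\in[r]}\mathcal V_n$ with $\mathcal V_n=\mathbb F_q^B$. Let $\pi_n$ be the projections, and put $\mathcal V_S=\bigoplus_{n\in S}\mathcal V_n$. Set
$$t=\lfloor b/4\rfloor,\qquad f(\mathcal U)=\sum_n\dim\pi_n(\mathcal U).$$
We use two definitions.

- A subspace is *spread* if its restriction to some set of coordinates, with at most $t$ in each block, is injective. Subspaces of a spread space are spread.
- A subspace $\mathcal U$ is *$k$-admissible* if $\dim\mathcal U\le t$, the map $\pi_k$ is injective on $\mathcal U$, and $\pi_n(\mathcal U)\subseteq\mathcal E_{k,n}$ for all $n\ne k$.

**Lemma 7.** A.a.s. the following holds. Let $\mathcal G_1,\dots,\mathcal G_r$ be any subspaces of dimension at most $t$ whose sum $\mathcal G$ is spread. Let $\mathcal U_k\subseteq\mathcal G$ be $k$-admissible for each $k$. Then
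$$\sum_kf(\mathcal U_k)\le2\sum_k\dim\mathcal U_k+\frac3\mu\sum_kf(\mathcal G_k)+1.\tag{6}$$

*Proof.* Fix the dimensions of all $\mathcal G_k$, all $\mathcal U_k$, and all their projections. The number of choices is polynomial in $B$. Denote the three sums in (6) by $f_U$, $u$ and $f_G$.

Counting basis matrices block by block gives at most $q^{(B+t)f_G}$ choices of $(\mathcal G_k)$. For each spread $\mathcal G$, fix one set of coordinates that witnesses this. A basis of $\mathcal U_k$ is determined by these coordinates, so there are at most $q^{2tf_U}$ choices of $(\mathcal U_k)$.

By Lemma 1 and independence, each choice is admissible with probability at most $q^{-b(f_U-u)}$. The expected number of admissible choices is thus at most
$$q^{\frac54Bf_G+\frac b2f_U-b(f_U-u)}\le q^{-\frac b2\left(f_U-2u-3f_G/\mu\right)} .$$
This is at most $q^{-b/2}$ when (6) fails. ∎

Assume the conclusion of Lemma 7. Let $\mathcal X\subseteq\mathcal V$ be the span of the coefficient vectors of a linear delivery, and put $\ell=\dim\mathcal X\le RB$. Decoding requires
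$$\mathcal V_k\subseteq\mathcal X+\bigoplus_n\mathcal E_{k,n}.\tag{7}$$
Otherwise some nonzero linear form of $F_k$ would be independent of everything user $k$ sees.

*Step 1: reduction to a spread space.* Choose $T\subseteq[r]$ to maximize $\dim(\mathcal X\cap\mathcal V_T)-t|T|$. Then $t|T|\le\ell$. Let $\mathcal X'$ be the projection of $\mathcal X$ onto the blocks outside $T$. By maximality, $\dim(\mathcal X'\cap\mathcal V_S)\le t|S|$ for every $S$.

By the matroid intersection theorem [17], the largest number of independent coordinates on $\mathcal X'$, with at most $t$ from each block, is
$$\min_S\bigl\{t|S|+\dim\mathcal X'-\dim(\mathcal X'\cap\mathcal V_S)\bigr\}=\dim\mathcal X'.$$
So $\mathcal X'$ is spread.

For $k\notin T$, use (7) to lift $t$ vectors of $\mathcal V_k$ that are independent modulo $\mathcal E_{k,k}$. This gives a $k$-admissible subspace $\mathcal Y_k\subseteq\mathcal X'$ of dimension $t$. Put $\mathcal Y_k=0$ for $k\in T$. Then
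$$D:=\sum_k\dim\mathcal Y_k\ge rt-\ell .$$

*Step 2: sparse parts at all scales.* For $j\ge0$, put $\lambda_j=2^{j+4}$. Choose $\mathcal U_k^j\subseteq\mathcal Y_k$ to maximize $\lambda_j\dim\mathcal U-f(\mathcal U)$. Put
$$D_j=\sum_k\dim\mathcal U_k^j,\qquad f_j=\sum_kf(\mathcal U_k^j).$$
Adding a vector raises $f$ by at most $r$, so $D_j=D$ once $\lambda_j>r$. Optimality at scale $j-1$ gives $f_j\ge\lambda_{j-1}(D_j-D_{j-1})$. Therefore
$$\sum_{j\ge1}f_j/\lambda_j\ge(D-D_0)/2.\tag{8}$$

Comparison with the zero subspace gives $f_0\le16D_0$. Form the block matrix whose $k$th block row is a basis of $\mathcal U_k^0$. Keep each index independently with probability $1/32$, and consider the resulting principal block submatrix. Its rank is at most $\ell$. It is also at least the sum of the ranks of its diagonal blocks minus the sum of the ranks of its other blocks. Taking expectations gives
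$$\ell\ge D_0/32-f_0/32^2\ge D_0/64.\tag{9}$$

*Step 3: sparse generators.* Start with all $\mathcal G_k=0$, and write $\mathcal G=\sum_k\mathcal G_k$. At stage $j=1,2,\dots$, visit each $k$ once. Add $\mathcal U_k^j$ to $\mathcal G_k$ if this raises $\dim\mathcal G$ by at least $f(\mathcal U_k^j)/(2\lambda_j)$.

Let $\ell_j$ be the total increase during stage $j$, so that $\sum_j\ell_j\le\ell$. Since $f$ is subadditive, after stage $j$ we have
$$\sum_kf(\mathcal G_k)\le2\sum_{i=1}^j\lambda_i\ell_i .$$
At that time, $\mathcal U_k^j\cap\mathcal G$ has codimension at most $f(\mathcal U_k^j)/(2\lambda_j)$ in $\mathcal U_k^j$. The optimality of $\mathcal U_k^j$ then gives $f(\mathcal U_k^j\cap\mathcal G)\ge f(\mathcal U_k^j)/2$.

Since $\mathcal G_k\subseteq\mathcal Y_k$ and $\mathcal G\subseteq\mathcal X'$, Lemma 7 applies to these intersections. It gives
$$\frac{f_j}2\le2D+1+\frac6\mu\sum_{i=1}^j\lambda_i\ell_i .$$
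Divide by $\lambda_j$, sum over $j\ge1$, and use (8):
$$\frac{D-D_0}4\le\frac{2D+1}{16}+\frac{12\ell}\mu .$$
With (9), this yields $D\le224\ell/\mu+1/2$. Hence $rt\le225\ell/\mu+1/2$. Since $t/B\to\mu/4$, we conclude that $R\ge r\mu^2/900-o(1)$. ∎

## VII. Conclusion

For single-file demands, the cost of random linear placement depends strongly on the delivery. For fixed $\gamma$ and $N\ge K$, the best $\mathbb F_q$-linear load grows linearly in $K$. In the large-field limit, unrestricted delivery instead attains the decentralized uncoded load. That load is exactly optimal for $K\ge N+C(\gamma)$, and optimal up to an exponentially small term otherwise. Over every field, the four-user tradeoff is now complete.

Two questions remain open. The scheme of Theorem 1 needs $\log q$ at least exponential in $Kab$, and we do not know whether $\Delta_q$ stays bounded as $N=K\to\infty$ for fixed $q$ and $\gamma$. We also do not know the exact value of $\Delta_\infty$ in general when $K<N+C(\gamma)$.
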